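# APPROXIMATE SOLUTIONS OF COMMON FIXED POINT PROBLEMS FOR PROJECTIONS: SHARP CONDITIONS ON THE CONTROL, THE ERRORS AND THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that almost cyclic projections onto finitely many closed and convex subsets of $\mathbb R^d$ approach all of the sets whenever the sets have approximate common points. The intersection may be empty, the iterates may be unbounded and the computational errors may be of order $n^{-1/2}$. Each of the three hypotheses is sharp. In $\mathbb R^3$ the conclusion can fail for every control which, after deleting immediate repetitions, is not almost cyclic, and for every nonincreasing error bound which is not $O(n^{-1/2})$. In $\ell^2$ it can fail for three affine subspaces, even without errors.

**Keywords:** almost cyclic control, approximate fixed point, asymptotic regularity, convex feasibility problem, infinite product.

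**MSC:** 47H09, 47H10, 47J25, 90C25.

## 1 Introduction

The effect of computational errors on fixed point iterations has been studied since the work of Ostrowski [14]; see, for instance, [9, 16, 19]. A recent theorem of Reich and Zaslavski [17] treats common fixed point problems which need not have a solution.

A *control* is a mapping $r:\{0,1,\dots\}\to\{1,\dots,m\}$ which takes each value infinitely often. It is *$N$-almost cyclic* if any $N$ consecutive terms include all of $1,\dots,m$, and *almost cyclic* if this is so for some $N$. Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a complete metric space $(X,\rho)$, and consider the following property.

(P) For each integer $k\ge0$, every sequence with $x_{n+1}=T_{r(n+k)}(x_n)$, $n\ge 0$, satisfies $\rho(x_n,x_{n+1})\to0$.

**Theorem 1** ([17]). *Let $r$ be almost cyclic and let (P) hold. If $\sum_n\rho(x_{n+1},T_{r(n)}(x_n))<\infty$, then $\rho(x_n,x_{n+1})\to0$ and $\rho(x_n,T_i(x_n))\to0$ for each $i$.*

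No common fixed point appears in this statement. However, the sufficient condition for (P) offered in [17] does require one, as do the classical convergence theorems for almost cyclic projections [4]. On the other hand, Theorem 1 shows that (P) can hold only if the problem is *approximately solvable*, that is, only if
$$\inf_{x\in X}\max_i\rho(x,T_i(x))=0.$$
This leads to a natural question. If arbitrarily good approximate solutions exist, does the method find them?

The best known result without a common fixed point is Bauschke's proof [2] of the zero displacement conjecture of [5].

**Theorem 2** ([2]). *Let $T$ be a composition of finitely many nearest point projections onto nonempty, closed and convex subsets of a Hilbert space. Then $T^{n+1}x-T^nx\to0$ for every $x$.*

See [6] for an extension and [12] for a rate. These results concern the powers of a single mapping, along which the displacement cannot increase. There is no such monotonicity for a nonperiodic control. Orbits of projections onto affine subspaces of $\mathbb R^d$ are bounded under arbitrary controls [13], and this fact has recently been extended in [7, 15]. But for such subspaces, approximate solvability already implies solvability.

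In the present paper we answer the question for projections. The answer is affirmative in $\mathbb R^d$ and negative in $\ell^2$. In $\mathbb R^d$ we also allow nonsummable errors, and for $d\geq3$ we determine exactly which controls and which monotone error bounds are admissible.

Our proof compares the orbit with its own earlier points, a device familiar from last-iterate analysis [18]. We show that each large increase of the residual adds a point to a configuration whose size is bounded in terms of the dimension. A linear bound for such configurations is due to Conroy et al. [10]. The work closest in spirit is that of Beretta et al. [8] on the last iterate of the subgradient method in fixed dimension. Our example in $\ell^2$ was suggested by the loss of regularity in evolution equations with time-dependent forms [11].

## 2 Common fixed point problems

Let $C_1,\dots,C_m$ be nonempty, closed and convex subsets of a real Hilbert space $H$, and let $P_i$ be the nearest point projection onto $C_i$. Set
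$$D(x):=\max_i\|x-P_ix\|,\qquad D_*:=\inf_{x\in H}D(x).$$
The function $D$ is 1-Lipschitz, and approximate solvability means that $D_*=0$. An *exact orbit* of a control $r$ is a sequence with $x_{n+1}=P_{r(n)}x_n$.

Our positive results cover relaxed, simultaneous and block-iterative methods [1] as well. Fix a natural number $N$ and $\delta\in(0,1]$. Let the numbers $\tau_{n,i}\ge0$ satisfy, for all $n\ge0$ and all $i$,
$$\sum_{l=1}^m\tau_{n,l}\le2-\delta,\qquad \max_{n\le j<n+N}\tau_{j,i}\ge\delta, \tag{1}$$
and put
$$A_nx:=x+\sum_{i=1}^m\tau_{n,i}(P_ix-x).$$
If $r$ is $N$-almost cyclic, then $A_n=P_{r(n)}$ is of this form with $\delta=1$. We study sequences such that
$$\|x_{n+1}-A_nx_n\|\le\epsilon_n,\qquad n\ge0. \tag{2}$$
When $H=\mathbb R^d$, we set $\Gamma:=(32N/\delta^2)^{1500d}$.

**Theorem 3.** *Let $H=\mathbb R^d$ and let (1) and (2) hold. Assume that*
$$\epsilon_n\le\alpha_n+M(n+1)^{-1/2},\qquad\text{where } M\ge0,\quad\alpha_n\ge0,\quad\sum_n\alpha_n<\infty .$$
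*Then*
$$\limsup_{n\to\infty}D(x_n)\le\Gamma D_*.$$
*In particular, if $D_*=0$, then $D(x_n)\to0$ and $\|x_{n+1}-x_n\|\to0$.*

Together with Theorem 1, this yields the following characterization.

**Corollary.** *For projections in $\mathbb R^d$ and an almost cyclic control, property (P) holds if and only if $D_*=0$.*

Theorem 3 rests on an estimate in which the constant does not depend on the sets.

**Theorem 4.** *Let $H=\mathbb R^d$ and let (1) and (2) hold. Then for all integers $n>k\ge0$ and all $y\in\mathbb R^d$,*
$$D(x_n)\le\Gamma\Big(D(y)+\frac{\|x_k-y\|}{\sqrt{n-k}}+\sqrt{n-k}\,\max_{k\le j<n}\epsilon_j\Big).$$

We next show that the hypotheses of Theorem 3 are sharp. Since $P_i^2=P_i$, immediate repetitions can be deleted from a control.

**Theorem 5.** *Let $r$ be a control which is not almost cyclic and satisfies $r(n+1)\ne r(n)$ for all $n$. Then there are closed and convex sets $C_1,\dots,C_m\subset\mathbb R^3$ with $D_*=0$ such that $\sup_n\|x_{n+1}-x_n\|=\infty$ for every exact orbit.*

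**Theorem 6.** *Let $\{\epsilon_n\}\subset(0,\infty)$ be nonincreasing with $\sup_n\sqrt n\,\epsilon_n=\infty$, and let $r$ be the control $1,2,1,2,\dots$. Then there are closed and convex cones $C_1,C_2\subset\mathbb R^3$ and a sequence $\{x_n\}$ such that $\|x_{n+1}-P_{r(n)}x_n\|\le\epsilon_n$ for all $n$ and $\sup_nD(x_n)=\infty$.*

**Theorem 7.** *Let $N\ge400$.*

*(i) For each $d\ge8$, there are three affine subspaces of $\mathbb R^d$ with $D_*>0$, an $N$-almost cyclic control and an exact orbit such that*
$$\limsup_{n\to\infty}D(x_n)\ge\tfrac12N^{d/120}D_*.$$

*(ii) There are three closed affine subspaces of $\ell^2$ with $D_*=0$ and an $N$-almost cyclic control such that $\sup_n\|x_{n+1}-x_n\|=\infty$ for every exact orbit.*

Thus for $\delta=1$, $N\ge400$ and $d\ge8$, the best constant in Theorem 3 is $N^{\Theta(d)}$. We have not optimized the numerical constants. Three sets are needed in (ii), because the step lengths of alternating projections converge to the distance between the two sets [3].

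**Remark.** The corollary does not extend to firmly nonexpansive mappings, even in the plane. For $t\ge2$, put $T_1(t,0):=(t+1/t,\ \frac12\sin\log t)$. If $s>t\ge2$, then
$$\frac{(s-t)^2}{st}\Big(1-\frac1{st}\Big)\ge\frac34\log^2\frac st\ge\frac14(\sin\log s-\sin\log t)^2 .$$
Hence $T_1$ is firmly nonexpansive. By Kirszbraun's theorem, applied to $2T_1-I$, it has a firmly nonexpansive extension to $\mathbb R^2$. Let $T_2$ be the projection onto the first axis. The points $(\exp(k\pi),0)$ show that the problem is approximately solvable. However, the step lengths of the alternating orbit of $(2,0)$ have upper limit $1/2$.

## 3 Auxiliary results

Sequences of the kind appearing in our first lemma are called self-approaching in [10], where their length is bounded by $8d$, also by showing that successive differences are nearly orthogonal on average. For completeness, we prove a weaker bound which suffices here.

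**Lemma 1.** *Assume that $y_1,\dots,y_L\in\mathbb R^d$ and that*
$$\|y_j-y_l\|<\|y_j-y_k\|\quad\text{whenever } j<k<l. \tag{3}$$
*Then $L\le1425d$.*

*Proof.* We may assume that $L\ge3$ and $y_L=0$. For $k<L$, set
$$F_k:=y_k-y_{k+1},\qquad\rho_k:=\max_{k\le l<L}\|F_l\|.$$
By (3), we have $F_k\neq0$, and all the points $y_l$ with $l\ge k$ lie within distance $\|F_k\|$ of $y_k$. Therefore
$$\|y_k\|\le\|F_k\|\le\rho_k\le2\|F_k\|.$$
For $j<k<L$, put
$$\Delta(j,k):=\|y_j-y_k\|^2-\|y_j-y_{k+1}\|^2>0.$$
We claim that for each $j$,
$$\sum_{j<k<L}\frac{\Delta(j,k)^2}{\rho_j^2\rho_k^2}\le86. \tag{4}$$

For an integer $s\ge0$, let $I_s$ consist of those $k$ with $j<k<L$ and $2^{-s-1}<\rho_k/\rho_j\le2^{-s}$. We consider only the nonempty sets $I_s$. Put $k_s:=\min I_s$ and $p_s:=y_{k_s}/\rho_{k_s}$, so that $\|p_s\|\le1$.

If $s<s'$, then $k_s<k_{s'}$, and (3) with $l=L$ gives $2\langle y_{k_s},y_{k_{s'}}\rangle\le\|y_{k_{s'}}\|^2$. Hence $\langle p_s,p_{s'}\rangle\le2^{s-s'}$. It follows that for any numbers $c_s\ge0$,
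$$\Big\|\sum_sc_sp_s\Big\|^2\le\sum_{s,s'}2^{-|s-s'|}c_sc_{s'}\le3\sum_sc_s^2 .$$
Take $c_s:=\max\{0,-\langle y_j,p_s\rangle/\rho_j\}$. Then
$$\sum_s c_s^2=-\Big\langle y_j/\rho_j,\sum_s c_sp_s\Big\rangle\le\Big(3\sum_s c_s^2\Big)^{1/2},$$
and so $\sum_s c_s^2\le3$. Telescoping, we obtain
$$\sum_{k\in I_s}\Delta(j,k)\le\|y_j-y_{k_s}\|^2-\|y_j\|^2\le\rho_j\rho_{k_s}(2^{-s}+2c_s).$$
Since $\rho_k\ge\rho_{k_s}/2$ for $k\in I_s$, the left-hand side of (4) is at most
$$4\sum_s(2^{-s}+2c_s)^2\le4\big(\sqrt{4/3}+2\sqrt3\big)^2<86,$$
as claimed.

Let $G$ be the Gram matrix of the vectors $F_k/\rho_k$, $k<L$. Its rank is at most $d$, its entries lie in $[-1,1]$ and its trace is at least $(L-1)/4$. For $k\ge j+2$, we have
$$2\langle F_j,F_k\rangle=\Delta(j+1,k)-\Delta(j,k),$$
whence $4\langle F_j,F_k\rangle^2\le\Delta(j+1,k)^2+\Delta(j,k)^2$. By (4) and the inequality $\rho_{j+1}\le\rho_j$, we get $\sum_{k\ge j+2}G_{jk}^2\le43$. Thus $\sum_{j,k}G_{jk}^2\le89(L-1)$, and
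$$(L-1)^2/16\le(\operatorname{tr}G)^2\le d\sum_{j,k}G_{jk}^2\le89d(L-1).$$
Consequently, $L-1\le1424d$. □

Set
$$Q:=8N/\delta^2,\qquad c:=\delta^3/(8N).$$
Note that $Q\ge8$ and $Q^{-2}\le c\le1$.

**Lemma 2.** *Let (1) hold. Then each $A_n$ is nonexpansive and*
$$\|A_nx-y\|^2\le\|x-y\|^2+2D(y)^2/\delta,\qquad x,y\in H. \tag{5}$$
*Moreover, if $k\ge0$ and $v_{j+1}=A_{k+j}v_j$ for $0\le j<N$, then there is a number $h\ge0$ such that $D(v_j)\le h$ for $0\le j\le N$ and*
$$\|v_N-y\|^2\le\|v_0-y\|^2-ch\,(h-QD(y)),\qquad y\in H. \tag{6}$$

*Proof.* The mapping $A_n$ is a convex combination of the identity and the nonexpansive reflections $2P_i-I$, so it is nonexpansive.

Put $d_i:=\|x-P_ix\|$ and $\mu_n(x):=\sum_i\tau_{n,i}d_i$. Since $\langle x-P_ix,P_ix-P_iy\rangle\ge0$, we have
$$\langle x-P_ix,x-y\rangle\ge d_i^2-d_iD(y).$$
Also, $\|A_nx-x\|\le\mu_n(x)$ and $\mu_n(x)^2\le(2-\delta)\sum_i\tau_{n,i}d_i^2$. Expanding the square, we obtain
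$$\|A_nx-y\|^2\le\|x-y\|^2-\frac\delta2\mu_n(x)^2+2\mu_n(x)D(y). \tag{7}$$
This implies (5).

Now let $\sigma:=\sum_{j<N}\mu_{k+j}(v_j)$ and $h:=2\sigma/\delta$. Adding the inequalities (7) and using $\sum_j\mu_{k+j}(v_j)^2\ge\sigma^2/N$, we arrive at (6). By (1), for each $i$ one of the points $v_j$ lies within $\sigma/\delta$ of $C_i$. Any two of the points $v_j$ are within $\sigma$ of each other. Hence $D(v_j)\le\sigma+\sigma/\delta\le h$. □

## 4 Proof of Theorem 4

We may assume that $k=0$ and that the iterates following $x_n$ are computed exactly. Set
$$q:=\lceil n/N\rceil,\qquad\eta:=N\max_{j<n}\epsilon_j,\qquad R:=\|x_0-y\|,$$
$$E:=D(y)+R/\sqrt q+\eta\sqrt q .$$
If $E=0$, then the sequence is constant and $D(x_n)=0$. So assume that $E>0$.

Put $u_t:=x_{tN}$. For $0\le t<q$, apply Lemma 2 to the $N$ exact steps which start from $u_t$ at time $tN$. Denote their endpoint by $u_t'$ and the corresponding number by $h_t$. Since the operators are nonexpansive,
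$$\|u_{t+1}-u_t'\|\le\eta,\qquad D(x_{tN+j})\le h_t+\eta\quad(0\le j\le N). \tag{8}$$
By (6),
$$\|u_t'-w\|^2\le\|u_t-w\|^2-ch_t(h_t-QD(w)),\qquad w\in\mathbb R^d. \tag{9}$$
The choice $w=u_t$ gives
$$h_t\le QD(u_t). \tag{10}$$

*Step 1: one of the numbers $h_t$ is small.* By (9),
$$\|u_t'-y\|^2\le\|u_t-y\|^2+Q^2D(y)^2.$$
Using (8) and induction, we obtain
$$\|u_t-y\|\le(R^2+tQ^2D(y)^2)^{1/2}+t\eta .$$
Thus all the points $u_0,\dots,u_q$ and $u'_0,\dots,u'_{q-1}$ lie in the closed ball with center $y$ and radius $\varrho:=Q\sqrt q\,E$. Observe that
$$\eta\varrho\le QE^2. \tag{11}$$
By (8), we have $\|u_{t+1}-y\|^2\le\|u_t'-y\|^2+2\eta\varrho$. Summing (9) with $w=y$ therefore yields
$$c\sum_{t<q}h_t(h_t-QD(y))\le R^2+2q\eta\varrho .$$
Since $2h_t(h_t-QD(y))\ge h_t^2-Q^2D(y)^2$, it follows that
$$\min_{t<q}h_t^2\le Q^2D(y)^2+2Q^2\big(R^2/q+2\eta\varrho\big)\le(3Q^2+4Q^3)E^2\le Q^4E^2. \tag{12}$$

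*Step 2: the last of the numbers $h_t$ is not much larger.* Set
$$L:=1425d,\qquad\theta_j:=(4Q)^jQ^2E\quad(0\le j\le L).$$
We claim that $h_{q-1}\le\theta_L$. Assume the contrary.

For $0\le j\le L$, let $t_j$ be the largest $t<q$ with $h_t\le\theta_j$. It exists by (12), and $t_j<q-1$ by our assumption. Put $y_j:=u_{t_j+1}$. By (8) and (10),
$$D(y_j)\le\theta_j+\eta\le2\theta_j,\qquad h_{t_j+1}\le2Q\theta_j .$$
Hence $t_{j+1}\ge t_j+1$ for $j<L$.

Let $j<L$ and $t_{j+1}<t<q$. Then $h_t>\theta_{j+1}\ge2QD(y_j)$, so (9) gives
$$\|u_t'-y_j\|^2\le\|u_t-y_j\|^2-\tfrac12ch_t^2<\|u_t-y_j\|^2-\tfrac12Q^2E^2 .$$
On the other hand, both $u_{t+1}$ and $u'_t$ lie within $2\varrho$ of $y_j$. By (8) and (11),
$$\|u_{t+1}-y_j\|^2-\|u_t'-y_j\|^2\le4\eta\varrho\le4QE^2\le\tfrac12Q^2E^2 .$$
Therefore
$$\|u_{t+1}-y_j\|<\|u_t-y_j\|\qquad\text{for } t_{j+1}<t<q .$$
If $j<i<l\le L$, we apply this inequality for $t=t_i+1,\dots,t_l$ and obtain $\|y_l-y_j\|<\|y_i-y_j\|$. Thus the $L+1$ points $y_0,\dots,y_L$ satisfy (3). This contradicts Lemma 1 and proves our claim.

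By (8), we now have $D(x_n)\le\theta_L+\eta\le2Q^2(4Q)^LE$. Since $n/N\le q\le n$,
$$E\le N\Big(D(y)+R/\sqrt n+\sqrt n\max_{j<n}\epsilon_j\Big).$$
Finally, $2NQ^2(4Q)^L\le(4Q)^{1500d}=\Gamma$. Theorem 4 is proved. □

## 5 Proof of Theorem 3

Assume first that $\alpha_n=0$ for all $n$, and fix $y\in\mathbb R^d$. By (5), the exact iterates starting from $x_0$ have norm $O(\sqrt n)$. The $n$th of them differs from $x_n$ by at most $\sum_{j<n}\epsilon_j\le2M\sqrt n$. Hence $\|x_n\|=O(\sqrt n)$. Theorem 4 with $k=\lfloor n/2\rfloor$ now shows that $\{D(x_n)\}$ is bounded.

Consider the cone
$$Z:=\{v\in\mathbb R^d:\ C_i+sv\subset C_i\text{ for all } s\ge0\text{ and all } i\}.$$
Suppose that $x_n/\sqrt n\to v$ along a subsequence. Since $\{D(x_n)\}$ is bounded, $P_ix_n/\sqrt n\to v$ along the same subsequence. For $w\in C_i$ and $s\ge0$, the point $w+sv$ is then a limit of the convex combinations
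$$(1-s/\sqrt n)w+(s/\sqrt n)P_ix_n\in C_i .$$
Thus every cluster point of the bounded sequence $\{x_n/\sqrt n\}$ belongs to $Z$. It follows that there are $v_k\in Z$ with $\|x_k-v_k\|=o(\sqrt k)$. By the definition of $Z$, we have $D(y+v_k)\le D(y)$.

Let $\gamma\in(0,1)$. Applying Theorem 4 with $k=\lfloor(1-\gamma)n\rfloor$ and with $y+v_k$ in place of $y$, we obtain
$$\limsup_{n\to\infty}D(x_n)\le\Gamma\Big(D(y)+M\sqrt{\gamma/(1-\gamma)}\Big).$$
Letting $\gamma\to0$ and taking the infimum over $y$, we get the asserted inequality.

In the general case, write $x_{n+1}-A_nx_n=w_n+w_n'$, where $\|w_n\|\le M(n+1)^{-1/2}$ and $\|w_n'\|\le\alpha_n$. Fix $k$ and define
$$\tilde x_k:=x_k,\qquad\tilde x_{n+1}:=A_n\tilde x_n+w_n\quad(n\ge k).$$
The first part of the proof applies to this sequence, and $\|x_n-\tilde x_n\|\le\sum_{j\ge k}\alpha_j$. Hence
$$\limsup_{n\to\infty}D(x_n)\le\Gamma D_*+\sum_{j\ge k}\alpha_j .$$
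It remains to let $k\to\infty$ and to note that $\|x_{n+1}-x_n\|\le2D(x_n)+\epsilon_n$. Theorem 3 is proved. □

## 6 Proof of Theorem 5

Two exact orbits of the same control remain at a bounded distance from each other. It therefore suffices to find one orbit with unbounded steps.

Since $r$ is not almost cyclic, some index $p$ is omitted on arbitrarily long intervals of integers. By the pigeonhole principle, there are an index $i\ne p$ and intervals $J_k$, $k\ge1$, with the following properties:

- $r$ omits $p$ on $J_k$;
- $r$ takes the value $i$ more than $8^k$ times on $J_k$;
- $r(n_k)=p$, where $n_k:=1+\max J_k$.

Write the points of $\mathbb R^3$ as $(t,y,z)$ and set
$$g(t,y):=\sum_{k=1}^\infty2^{-k}\exp(-y-t/n_k).$$
This function is positive, smooth and convex. It satisfies $\partial_yg=-g$ and $-g\le\partial_tg<0$, and $g\le1$ when $t,y\ge0$. Define
$$C_i:=\{z\ge g(t,y)\},\qquad C_p:=\{y\le0\},\qquad C_l:=\{z=0\}\quad(l\ne i,p).$$
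Then $D(t,0,0)\le g(t,0)\to0$ as $t\to\infty$, so $D_*=0$.

The projection onto $C_i$ of a point $(t,y,z)\notin C_i$ is $(t',y',g(t',y'))$, where $g(t',y')>z$ and
$$(t',y')=(t,y)-\big(g(t',y')-z\big)\nabla g(t',y'). \tag{13}$$
Consider the exact orbit of the origin. By (13), its coordinates remain nonnegative, its first coordinate grows by at most $1$ per step, and its second coordinate does not decrease during $J_k$. Let $Y_k$ be the second coordinate of $x_{n_k}$.

Each occurrence of $i$ in $J_k$, except possibly the first, immediately follows an index other than $i$ and $p$. At such a step we have $z=0$. By (13), the second coordinate then increases by
$$g(t',y')^2\ge g(n_k,Y_k)^2\ge4^{-k}\exp(-2Y_k-2).$$
There are at least $8^k$ such steps, so $Y_k\ge2^k\exp(-2Y_k-2)$. This forces $Y_k\to\infty$. Since $\|x_{n_k+1}-x_{n_k}\|=Y_k$, Theorem 5 is proved. □

## 7 Proof of Theorem 6

The assumptions allow us to choose natural numbers $n_k$, $k\ge1$, such that
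$$n_{k+1}\ge36n_k,\qquad\sqrt{n_k}\,\epsilon_{6n_k}\ge4^k .$$
Put $s_k:=n_k^{-1/2}$, $\beta_k:=2^{-k}$ and $\nu_k:=(-s_k\beta_k,\ s_k,\ -1)$. Define
$$C_1:=\{x\in\mathbb R^3:\langle x,\nu_k\rangle\le0\text{ for all } k\},\qquad C_2:=\mathbb R^2\times\{0\}.$$

Let $q_k:=(1,2\beta_k,0)$. Its projection onto the half-space $\{\langle x,\nu_k\rangle\le0\}$ is
$$q_k':=q_k-\mu_k\nu_k,\qquad\text{where}\quad\mu_k:=\frac{s_k\beta_k}{\|\nu_k\|^2}\in\Big[\frac{s_k\beta_k}3,\ s_k\beta_k\Big].$$
Writing $q_k'=(t,y,z)$, we have $t\ge1$, $y\le2\beta_k$ and $z=\mu_k$. If $l<k$, then $s_l(y-\beta_lt)\le0\le z$. If $l>k$, then $s_l(y-\beta_lt)\le2s_l\beta_k\le s_k\beta_k/3\le z$. Hence $q_k'\in C_1$, and so $q_k'=P_1q_k$. It follows that
$$D(q_k)\ge s_k\beta_k/3,\qquad\|P_2P_1q_k-q_k\|\le2\mu_ks_k\le1/n_k. \tag{14}$$

Define
$$x_{2j}:=\tfrac14\epsilon_{6n_k}\big(n_k-|j-2n_k|\big)q_k\qquad\text{if } n_k\le j\le3n_k,$$
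and $x_{2j}:=0$ for all other $j$. Put $x_{2j+1}:=P_1x_{2j}$.

The only nonzero errors occur in passing from $x_{2j+1}$ to $x_{2j+2}$ with $n_k\le j<3n_k$. Projections onto cones are positively homogeneous, and $\|q_k\|\le\sqrt2$. So (14) gives
$$\|x_{2j+2}-P_2x_{2j+1}\|\le\|x_{2j+2}-x_{2j}\|+\|x_{2j}-P_2P_1x_{2j}\|\le\frac{\sqrt2+1}4\,\epsilon_{6n_k}\le\epsilon_{2j+1}.$$
Finally, again by (14),
$$D(x_{4n_k})\ge\sqrt{n_k}\,\epsilon_{6n_k}\beta_k/12\ge2^k/12 .$$
Theorem 6 is proved. □

## 8 Proof of Theorem 7

We use one construction for both parts. Set
$$b:=\lfloor N/4\rfloor-1\ge99,\qquad\lambda_j:=b^{-j}/2 .$$
Let $J$ be either $\{0,1,\dots\}$ or $\{0,\dots,K\}$. In the second case $K\ge3$ is odd and the indices are taken modulo $K+1$. Let $H$ have the orthonormal basis $\{e_j,g_j:j\in J\}$, and put
$$f_j:=(e_j-e_{j+1})/\sqrt2,\qquad a_j:=\sqrt{\lambda_j}\,f_j+\sqrt{1-\lambda_j}\,g_j .$$
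The vectors $a_j$ with indices of the same parity are orthonormal. Given numbers $\xi_j\ge0$ with $\sum_j\lambda_j\xi_j^2<\infty$, we can therefore define the nonempty affine subspaces
$$C_\nu:=\big\{x:\langle x,a_j\rangle=-\sqrt{\lambda_j}\,\xi_j\text{ for all } j\equiv\nu\pmod2\big\},\qquad\nu=1,2 .$$
Let $C_3$ be the closed span of the vectors $e_j$.

For $x\in C_3$, put $z_j:=\langle x,f_j\rangle+\xi_j$. Then
$$D(x)=\max_{\nu=1,2}\Big(\sum_{j\equiv\nu}\lambda_jz_j^2\Big)^{1/2}. \tag{15}$$
The mapping $S_\nu:=P_3P_\nu$ sends $x\in C_3$ to $x-\sum_{j\equiv\nu}\lambda_jz_jf_j$. It thus acts on the numbers $z_j$ by
$$z_j\mapsto\begin{cases}(1-\lambda_j)z_j,&j\equiv\nu,\\[2pt] z_j+\frac12(\lambda_{j-1}z_{j-1}+\lambda_{j+1}z_{j+1}),&j\not\equiv\nu.\end{cases} \tag{16}$$
When $J$ is infinite, the term with index $-1$ is absent. We start from $x_0=0$, so all the numbers $z_j$ remain nonnegative.

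Let $U_\nu$ be the block which consists of $2b$ applications of $S_\nu$ followed by one application of $S_{3-\nu}$. Let $V$ be the block which consists of $S_1$ followed by $S_2$. In any concatenation of these blocks, neither mapping is applied more than $2b+1$ times in a row. Since $4b+4\le N$, every infinite concatenation defines an $N$-almost cyclic control.

**Lemma 3.** *For each $k\in J$, $k\geq1$, there is a finite concatenation $W_k$ of the blocks $U_1,U_2$ with the following property. If $x\in C_3$ and all its numbers $z_j$ are nonnegative, then*
$$D(W_kx)\ge8^{-k}z_k/\sqrt2 .$$

*Proof.* Let $1\le j\le k$ and $\nu\equiv j$. Apply the block $U_\nu$ exactly $b^{j-1}$ times to a point with nonnegative numbers and with $z_j=\alpha$.

The mapping $S_\nu$ is used $2b^j$ times. By (16), its $(l+1)$st application adds at least $\frac12\lambda_j(1-\lambda_j)^l\alpha$ to $z_{j-1}$. The other mapping is used $b^{j-1}$ times and multiplies $z_{j-1}$ by $1-\lambda_{j-1}$ each time. At the end, therefore,
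$$z_{j-1}\ge(1-\lambda_{j-1})^{b^{j-1}}\cdot\tfrac12\big(1-(1-\lambda_j)^{2b^j}\big)\alpha\ge\tfrac14\big(1-\exp(-1)\big)\alpha\ge\alpha/8 .$$
Do this successively for $j=k,k-1,\dots,1$, and use (15) with $\lambda_0=1/2$. □

*Proof of (i).* Let $K$ be the largest odd integer with $2K+2\le d$. Then $K\ge3$ and $K\ge d/4$. Take $J=\{0,\dots,K\}$, $\xi_K=1$ and $\xi_j=0$ for $j<K$. Embedding $H$ in $\mathbb R^d$ changes neither $D_*$ nor the orbit.

Since $\sum_jf_j=0$, we have $\sum_jz_j=1$ on $C_3$. By (15), the three subspaces have no common point. They are affine subspaces of a finite-dimensional space, so $D_*>0$. Also,
$$D_*\le D(0)=b^{-K/2}/\sqrt2 .$$

By (16), the block $V$ acts on $(z_j)$ by a column-stochastic matrix which is irreducible and has a positive diagonal. Direct substitution shows that it fixes the vector with entries $1/\lambda_j$ for odd $j$ and $(1-\lambda_j)/\lambda_j$ for even $j$. When this vector is normalized to have sum $1$, its $K$th entry exceeds $1-1/b>1/2$. By the Perron–Frobenius theorem, from any point of the orbit at the end of a block we can reach $z_K\ge1/2$ by repeating $V$.

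We then apply $W_K$, and repeat the whole procedure indefinitely. By Lemma 3,
$$\limsup_{n\to\infty}D(x_n)\ge\frac{8^{-K}}{2\sqrt2}\ge\frac12\Big(\frac{\sqrt b}8\Big)^KD_* .$$
For $N\ge400$, we have $\sqrt b/8\ge\sqrt{N-7}/16\ge N^{1/30}$. Since $K\ge d/4$, part (i) follows.

*Proof of (ii).* Take $J=\{0,1,\dots\}$ and $\xi_j=9^j$. This choice is admissible because $b>81$. At the point
$$-\sqrt2\sum_{l\le k}\xi_l(e_0+\dots+e_l)$$
we have $z_j=0$ for $j\le k$ and $z_j=\xi_j$ for $j>k$. Letting $k\to\infty$ in (15), we see that $D_*=0$.

Suppose that finitely many blocks have been chosen, containing $s$ applications of $S_1$ and $S_2$ in all. By (16), for every sufficiently large $k$,
$$z_k\ge(1-\lambda_k)^s\,9^k\ge9^k/2 .$$
Appending $W_k$, we reach a point at which $D\ge(9/8)^k/(2\sqrt2)$. Repeating this with $k\to\infty$, we obtain an $N$-almost cyclic control for which $\{D(x_n)\}$ is unbounded.

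Each of the three sets contains one of the points $x_{n+1},\dots,x_{n+N}$. Hence
$$D(x_n)\le\sum_{j=n}^{n+N-1}\|x_{j+1}-x_j\|,$$
and the steps are unbounded too. Every other exact orbit stays at a bounded distance from this one. This completes the proof of Theorem 7. □
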